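# ON STABLE RECOVERY OF BLOCK SPARSE SIGNALS FROM $(2+\eta)KD$ MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the recovery, under bounded noise, of all signals with at most $K$ non-zero blocks among $P$ blocks of length $D$. When $2K\le P$, this requires $2KD$ measurements. For fixed $\eta,\Lambda>0$ and all $P\le Ke^{\Lambda D}$, we give a randomized polynomial time construction of a real sensing matrix with at most $(2+\eta)KD$ rows, together with a polynomial time decoder. The error is at most a constant times the noise bound, which is assumed known. The constant is large, but depends only on $\eta$ and $\Lambda$. A restriction of this form on $P$ is necessary for every scheme with $O(KD)$ measurements and constant noise gain. The case $D=1$ is included: when $K$ is proportional to $P$, all $K$-sparse vectors are recovered stably and in polynomial time from $(2+\eta)K$ measurements. The matrices sample holomorphic differentials on Riemann surfaces with a spectral gap. The guarantees extend to multiple measurement vectors with arbitrary correlation.

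***Index Terms***— Block sparse signal, multiple measurement vectors, uniform recovery, Prony's method, expanders

## 1. INTRODUCTION AND SYSTEM MODEL

A vector $x\in\mathbb R^{PD}$ with blocks $x_1,\dots,x_P\in\mathbb R^D$ is $K$-block sparse if its sparsity pattern $\mathcal S=\{i:x_i\ne0\}$ has at most $K$ elements.¹ We observe $L$ such vectors with a common pattern,

$$y^{(j)}=A^{(j)}x^{(j)}+v^{(j)},\qquad \|v^{(j)}\|\le\epsilon,\quad j=1,\dots,L, \tag{1}$$

through real $M\times PD$ matrices. In the multiple measurement vector (MMV) model all the matrices are equal. In the generalized (GMMV) model they may differ.

We normalize every sensing matrix $A=[A_1\cdots A_P]$ so that $\|A_i\|\le1$. A decoder has *noise gain* $C$ if, given $\epsilon>0$ and $y=Ax+v$, it returns $\hat x$ with

$$\|\hat x-x\|\le C\epsilon\quad\text{for every $K$-block sparse $x$ and every }\|v\|\le\epsilon. \tag{2}$$

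Joshi and Kannu [1] gave greedy algorithms that identify $\mathcal S$ in both models. Their guarantees hold for all signals whose non-zero blocks are large compared with the noise. Their MMV condition requires $K<(1+1/\mu)/2$, where $\mu$ is the mutual subspace incoherence. By the Welch bound, this forces $M$ to be of order at least $K^2D$ when $PD\ge2M$. They also point out that an MMV guarantee for all signals must cover identical signals, so it cannot improve with $L$ (see also [2, 3]). We therefore ask how few measurements per vector allow efficient and stable recovery of all signals.

When $2K\le P$, uniqueness requires $M\ge2KD$. Prony's method attains this number with Vandermonde matrices, but these are exponentially ill-conditioned on clustered supports [4]. Stojnic, Parvaresh and Hassibi [5] sought a robust and efficient method with the optimal number of measurements. They showed that $\ell_2/\ell_1$ minimization succeeds in the corner $M/(PD)\to1$, with long blocks and Gaussian matrices. Elsewhere its threshold for long blocks is $M\approx4KD(1-K/P)$ [6]. For $D=1$ it needs $K<0.239P$ even as $M/P\to1$ (see [5]). Spatial coupling attains the optimal rate for typical signals from a known distribution [7], but does not give (2).

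We show that constant noise gain is possible in polynomial time with $M\le(2+\eta)KD$, using designed matrices, whenever $\log(P/K)=O(D)$. Section 2 treats $D=1$, which is the main step. Section 3 treats all $D$ and the models (1). Section 4 shows that neither the factor 2 nor the condition $\log(P/K)=O(D)$ can be relaxed. We know of no earlier result of this kind for arbitrary fixed $K/P$, even when $D=1$.

Our decoder adapts error locator decoding of algebraic geometry codes [8, 9], in the spectral form of MUSIC [10]. The new ingredient is a stable count of zeros (Lemma 2). A polynomial can be tiny on a long arc without vanishing there. On a surface with a spectral gap, we show that almost every tiny sample of a holomorphic section has a zero of its own nearby. The idea that a spectral gap restricts holomorphic functions is familiar from the bounds on degrees of maps in [11].

¹*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\odot$ is the entrywise product. $u_{\mathcal T}$ is the restriction of $u$ to $\mathcal T$. We count real arithmetic operations, and treat eigendecompositions and linear and second-order cone programs as polynomial time steps. The algorithms may use finitely many constants that depend only on the fixed parameters.

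## 2. SPARSE RECOVERY

In this section $D=1$ and $K\le P\le RK$, where $R$ and $\eta\in(0,1)$ are fixed. Constants depend only on $R$ and $\eta$ unless indicated otherwise. We may assume that $K$ is large. Only finitely many pairs $(K,P)$ remain, and a $2K$-row Vandermonde matrix with exhaustive search handles them.

### 2.1. Sensing Matrix

Put $q=\lceil2+8/\eta\rceil$ and $n=\lceil K/(2q-4)\rceil$.

**The surface.** Let $\Sigma_0$ be a fixed hyperbolic pair of pants with geodesic boundary. Its fundamental group is free on two generators. Its double $X_0$ along the boundary is a compact Riemann surface of genus 2.

Take a 4-regular expander on $n$ vertices [12] and split its edges into two permutations. These define a connected $n$-sheeted cover $\Sigma$ of $\Sigma_0$. The double $X$ of $\Sigma$ is an unbranched $n$-sheeted cover of $X_0$, of genus $n+1$ and area $4\pi n$. Reflection in $\partial\Sigma$ is an antiholomorphic isometry of $X$.

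Finite covers of a fixed compact manifold have a uniform spectral gap if their Schreier graphs are expanders [13]. Hence every Lipschitz function $\psi$ on $X$, with mean $\bar\psi$, satisfies

$$\int_X(\psi-\bar\psi)^2\le C\int_X|\nabla\psi|^2, \tag{3}$$

with $C$ independent of $n$.

**The samples.** Fix an infinite sequence of distinct points on a short closed arc of $\partial\Sigma_0$. Keep the first $\nu$ of them, where the constant $\nu\ge\max(4q+2,2qR)$ is large enough for Lemma 1 below. Their preimages $p_1,\dots,p_N\in X$ are the sample points, and $N=\nu n\ge P$. We pad signals with zeros to length $N$, so only $P$ columns of the matrix are used for sensing.

Let $s\in\{q,2q\}$. A holomorphic $s$-differential is a holomorphic section of $\omega^s$, where $\omega$ is the canonical bundle. By the Riemann–Roch theorem [14], these form a space of dimension $(2s-1)n$. Each non-zero one has $2sn<N$ zeros.

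Evaluate a differential at each $p_i$ on the unit tangent vector of $\partial\Sigma$. This map is injective, and the reflection shows that its image is closed under conjugation. The image is therefore the complexification of a subspace $\mathcal V_s\subset\mathbb R^N$, and

$$\dim\mathcal V_s=(2s-1)n,\qquad \mathcal V_q\odot\mathcal V_q\subset\mathcal V_{2q}. \tag{4}$$

**Lemma 1.** *Let $\nu$ be large enough in terms of $q$. For every fixed $\gamma>0$, one can compute in polynomial time matrices $\tilde B,\tilde\Phi$ with orthonormal rows such that $\|\tilde B-B\|\le\gamma$ and $\|\tilde\Phi-\Phi\|\le\gamma$. Here the rows of $B$ and $\Phi$ are some orthonormal bases of $\mathcal V_q$ and $\mathcal V_{2q}$.*

*Proof.* Let $Q$ be the evaluation map on holomorphic $s$-differentials with the $L^2$ norm. Then $QQ^*$ is real and has column space $\mathcal V_s$. We first bound its non-zero eigenvalues from below.

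In the hyperbolic plane, take a disc $\Omega$ containing a fundamental domain of $X_0$ and a lift of the arc. Let $\tilde p_1,\tilde p_2,\dots$ be the lifted points. Let $\Omega'$ be a larger concentric disc, covered by $m$ fundamental domains. For large $\nu$, every holomorphic $s$-differential on $\Omega'$ satisfies

$$\int_\Omega|f|^2\le\frac1{2m}\int_{\Omega'}|f|^2+\nu\sum_{j\le\nu}|f(\tilde p_j)|^2 .$$

Otherwise, normalize counterexamples by $\int_\Omega|f|^2=1$ and let $\nu\to\infty$. Montel's theorem gives a non-zero holomorphic limit vanishing at every $\tilde p_j$, which is impossible. Summing the inequality over the $n$ sheets gives $\|f\|_{L^2(X)}^2\le2\nu\|Qf\|^2$. So the non-zero eigenvalues of $QQ^*$ are at least $1/(2\nu)$.

The entries of $QQ^*$ are values of the Bergman kernel of $X$. This kernel is the sum, over lifts, of the kernel of the hyperbolic plane, whose modulus at distance $r$ is $c_s\cosh^{-2s}(r/2)$ [15]. There are $O(e^r)$ lifted sample points within distance $r$ of a given one. Dropping the terms beyond distance $r$ thus causes an error with absolute row and column sums $O(e^{-r})$, uniformly in $n$.

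What remains is a sum, over a fixed finite subset of $\pi_1(X_0)$, of fixed $\nu\times\nu$ matrices tensored with the corresponding permutation matrices. We can therefore compute $QQ^*$ to any fixed accuracy in operator norm. Because of the eigenvalue gap, its leading $(2s-1)n$ eigenvectors give the required matrices. ∎

**The matrix.** We use the Kashin–Garnaev–Gluskin theorem [16]. With probability $1-O(e^{-cn})$, all vectors $h$ in a uniformly random subspace of $\mathbb R^N$ of codimension $n$ satisfy

$$\|h\|\le C\sqrt{\log(eN/n)/n}\;\|h\|_1, \tag{5}$$

where $c,C$ are absolute. Let $G$ have $n$ orthonormal rows and such a subspace as its kernel. Projecting onto the kernel gives

$$\|h\|\le C\big(\|Gh\|+\|h\|_1/\sqrt n\big)\quad\text{for all }h\in\mathbb R^N. \tag{6}$$

The sensing matrix $A$ consists of $\tilde\Phi$ stacked on $G$. The constant $\gamma$ is chosen in Lemma 4. We have $\|A\|\le\sqrt2$ and, for large $K$,

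$$M=4qn\le\Big(2+\frac4{q-2}\Big)K+4q\le(2+\eta)K .$$

### 2.2. Recovery Algorithm

One *round* takes an input $y=(y_1,y_2)$, split as the rows of $A$. Let $\tilde b_i$ denote the columns of $\tilde B$.

**Step 1.** Form $\hat H=\tilde B\,\mathrm{diag}(\tilde\Phi^Ty_1)\,\tilde B^T$.

**Step 2.** Let the columns of $Z$ be orthonormal eigenvectors of $\hat H$ for its $n$ eigenvalues of smallest modulus.

**Step 3.** Let $\mathcal T$ consist of the $(2q+1)n$ indices with the smallest values of $\|Z^T\tilde b_i\|$.

**Step 4.** Return $\mathrm{Round}(y)$, a minimizer of $\|z_{\mathcal T^c}\|_1$ subject to $\|z\|\le2$ and $\|y-Az\|\le2\gamma$.

The decoder applies this round to residuals. Put $\beta=1+\sqrt{2q}$, and initialize $\hat x=0$ and $\Delta=(\|y\|+\epsilon)/\gamma$. While $\gamma\beta\Delta\ge\epsilon$, repeat the following two steps.

**Step A.** Set to zero all entries of $\hat x$ of modulus at most $\Delta/\sqrt n$.

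**Step B.** Update $\hat x\leftarrow\hat x+\beta\Delta\,\mathrm{Round}\big((y-A\hat x)/(\beta\Delta)\big)$, and then $\Delta\leftarrow\Delta/2$.

### 2.3. Recovery Guarantees

The spectral gap enters only through the next lemma.

**Lemma 2.** *Fix a holomorphic line bundle of degree $d$ on $X_0$ with a smooth Hermitian metric, and pull both back to $X$. For every $\theta>0$ there is $c_\theta>0$, independent of $n$, with the following property. If a holomorphic section $f$ has $|f(p_i)|\ge1$ for at least $\theta n$ indices, then $|f(p_i)|<c_\theta$ for at most $(d+\theta)n$ indices.*

*Proof.* Choose disjoint closed coordinate discs $\{|z|\le1\}$ centered at the $\nu$ points of $X_0$, and trivialize the bundle over them. They lift to disjoint discs centered at the $p_i$. On each lifted disc, $f$ is represented by a holomorphic function $F$ with $\big|\log|f|-\log|F|\big|\le a/2$, where $a$ is a constant.

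Away from the zeros of $f$, the Laplacian $\nabla^2\log|f|$ is determined by the curvature of the metric. It is therefore bounded by a constant. For $t>0$, define

$$\psi=\min\{\max(\log|f|+a+t,\,0),\ t\}.$$

This function is Lipschitz and vanishes near every zero of $f$. Integration by parts gives

$$\int_X|\nabla\psi|^2=\int_X\nabla\psi\cdot\nabla\log|f|=-\int_X\psi\,\nabla^2\log|f|\le Ctn .$$

By (3), the integral of $(\psi-\bar\psi)^2+|\nabla\psi|^2$ over $X$ is at most $C_1tn$. Call a disc *good* if the integral over it is at most $C_1t/\theta$. Fewer than $\theta n$ discs are not good.

In a good disc, averaging over radii in $[1/2,1]$ gives a circle on which $\psi-\bar\psi$ has squared $H^1$ norm $O(t/\theta)$. The one-dimensional Sobolev inequality gives $|\psi-\bar\psi|\le C_2\sqrt{t/\theta}$ on the whole circle. Fix $t=9C_2^2/\theta$, so that this bound equals $t/3$.

By hypothesis, some good disc has $|f|\ge1$ at its center. The maximum principle for $F$ gives a point on its circle with $|f|\ge e^{-a}$, that is, with $\psi=t$. Thus $\bar\psi\ge2t/3$. It follows that $\psi\ge t/3$ on the circle of *every* good disc. In particular, $|F|>e^{-3a/2-t}$ on all these circles.

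Put $c_\theta=e^{-2a-t}$. If $|f|<c_\theta$ at the center of a good disc, then $|F|$ is smaller at the center than anywhere on the circle. Hence $F$ has a zero in the disc. The section has exactly $dn$ zeros, counted with multiplicity, so at most $dn$ good discs have this property. ∎

**Lemma 3.** *Let $(\mathcal U,w)$ be one of the pairs*

$$\big(\mathcal V_q,\ N-(2q+1)n\big),\qquad\big(\mathcal V_q^\perp,\ (2q-3)n\big),\qquad\big(\mathcal V_{2q}^\perp,\ (4q-3)n\big).$$

*For every $\delta>0$ there is $C_\delta\ge1$, independent of $n$, such that all $u\in\mathbb R^N$ and all sets $\mathcal I$ with $|\mathcal I|\le w$ satisfy*

$$\|u\|_1\le\delta\sqrt n\,\|u\|+C_\delta\big(\|u_{\mathcal I^c}\|_1+\sqrt n\,\mathrm{dist}(u,\mathcal U)\big). \tag{7}$$

*Proof.* We first check that every $u\in\mathcal U$ has $|u_i|=|f(p_i)|$ for a section $f$ as in Lemma 2, with $w=N-(d+1)n$. For $\mathcal V_q$ this holds by definition, with $d=2q$.

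For $\mathcal V_s^\perp$ we use Serre duality [14]. A vector annihilates the values of all holomorphic sections of $\omega^s$ exactly when it is the vector of residues of a holomorphic section of $\omega^{1-s}(p_1+\dots+p_N)$. This bundle and its residue maps are pulled back from $X_0$, where the degree is $d=\nu-2s+2$. Choose the metric on $X_0$ so that the $\nu$ residue maps are isometries. Then $N-(d+1)n=(2s-3)n$, as required.

Now let $u\in\mathcal U$ and $\theta=\min(\delta^2,1/2)$. Let $m$ be the $\lceil\theta n\rceil$-th largest of the $|u_i|$. Fewer than $\theta n$ entries exceed $m$ in modulus, so

$$\|u\|_1\le\delta\sqrt n\,\|u\|+Nm .$$

If $m>0$, apply Lemma 2 to $f/m$. Since $|\mathcal I^c|\ge(d+1)n$, at least $n/2$ indices of $\mathcal I^c$ have $|u_i|\ge c_\theta m$. Hence $Nm\le(2\nu/c_\theta)\|u_{\mathcal I^c}\|_1$, which proves (7) on $\mathcal U$.

For general $u$, apply this to its orthogonal projection $u'$ onto $\mathcal U$. Then use $\|u'\|\le\|u\|$ and $\|u-u'\|_1\le\sqrt N\,\mathrm{dist}(u,\mathcal U)$. ∎

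**Lemma 4.** *There is a constant $\gamma>0$ with the following property. If $x$ has at most $(2q-3)n$ non-zero entries, $\|x\|\le1$ and $\|y-Ax\|\le\gamma$, then $\|\mathrm{Round}(y)-x\|\le1/(2\beta)$.*

*Proof.* The implied constants below do not depend on $\gamma$, or on the numbers $\delta_1,\delta_2$ chosen at the end.

Put $H=B\,\mathrm{diag}(x)B^T$. The vector $x-\Phi^T\Phi x$ is orthogonal to $\mathcal V_{2q}$, so (4) gives $H=B\,\mathrm{diag}(\Phi^T\Phi x)B^T$. We also have $\|\tilde\Phi^Ty_1-\Phi^T\Phi x\|=O(\gamma)$, and $\|\mathrm{diag}(u)\|_F=\|u\|$ for every $u$. Therefore $\|\hat H-H\|_F=O(\gamma)$.

The kernel of $H$ has dimension at least $2n$. The matrix $Z$ minimizes $\|\hat HZ\|_F$ among matrices with $n$ orthonormal columns. Comparing it with $n$ orthonormal kernel vectors of $H$ gives

$$\|HZ\|_F\le2\|\hat H-H\|_F=O(\gamma). \tag{8}$$

For the analysis, let $g\in\mathbb R^n$ be standard Gaussian, and put $f=B^TZg\in\mathcal V_q$. The entry $f_i$ has standard deviation $s_i=\|Z^Tb_i\|\le1$, where $b_i$ is column $i$ of $B$. We have $\sum s_i^2=n$ and $\mathbb E|f_i|=c_0s_i$, with $c_0=\sqrt{2/\pi}$.

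*The scores outside $\mathcal T$ are bounded below.* Apply (7) to $f$, with $\mathcal U=\mathcal V_q$, $\mathcal I=\mathcal T^c$ and $\delta=1/4$. Taking expectations,

$$c_0n\le c_0\sum_is_i\le\frac n4+C_{1/4}\,c_0\sum_{i\in\mathcal T}s_i .$$

So some $i\in\mathcal T$ has $s_i\ge2\tau$, where $\tau=1/(4(2q+1)C_{1/4})$. The scores in Step 3 differ from the $s_i$ by at most $\gamma$. If $\gamma\le\tau/2$, then $s_i\ge\tau$ for every $i\notin\mathcal T$.

*The signal has little mass outside $\mathcal T$.* The vector $x\odot f$ vanishes outside the support of $x$. Moreover, $\mathbb E\|x\odot f\|\le1$ and

$$\mathrm{dist}(x\odot f,\mathcal V_q^\perp)=\|B(x\odot f)\|=\|HZg\| .$$

Apply (7) with $\mathcal U=\mathcal V_q^\perp$, $\mathcal I$ the support of $x$, and $\delta=\delta_2$. Taking expectations and using (8),

$$c_0\tau\|x_{\mathcal T^c}\|_1\le\mathbb E\|x\odot f\|_1\le\sqrt n\,\big(\delta_2+O(C_{\delta_2}\gamma)\big). \tag{9}$$

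*The output is close to $x$.* The vector $x$ is feasible in Step 4. Hence $h=\mathrm{Round}(y)-x$ satisfies

$$\|h\|\le3,\qquad\|\Phi h\|+\|Gh\|=O(\gamma),\qquad\|h_{\mathcal T^c}\|_1\le2\|x_{\mathcal T^c}\|_1 .$$

Since $|\mathcal T|\le(4q-3)n$, we can apply (7) to $h$ with $\mathcal U=\mathcal V_{2q}^\perp$, $\mathcal I=\mathcal T$ and $\delta=\delta_1$. Together with (6) and (9), this gives

$$\|h\|=O\big(\delta_1+C_{\delta_1}\delta_2+C_{\delta_1}C_{\delta_2}\gamma\big).$$

Choose $\delta_1$, then $\delta_2$, and then $\gamma$, so that the right side is at most $1/(2\beta)$. ∎

**Theorem 1.** *Let $D=1$, and fix $\eta\in(0,1)$ and $R\ge1$. For all $K\le P\le RK$, a randomized polynomial time construction gives, with probability at least $0.99$, a real matrix with $\|A\|\le1$ and $M\le(2+\eta)K$, and a decoder with noise gain $C(\eta,R)$. The decoder is deterministic and runs in time $\mathrm{poly}(P)\log(2+\|y\|/\epsilon)$.*

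*Proof.* We first show that $\|Ax\|\ge\gamma\|x\|$ for $K$-sparse $x$. Otherwise there is a unit $K$-sparse $x$ with $\|Ax\|<\gamma$. Lemma 4 then places $\mathrm{Round}(0)$ within $1/2$ of both $x$ and $-x$, which is impossible. It follows that $\|\hat x-x\|\le\Delta$ at initialization.

Suppose that $\|\hat x-x\|\le\Delta$ before Step A. After that step, $\hat x$ has at most $n$ non-zero entries outside the support of $x$. So $x-\hat x$ has at most $K+n\le(2q-3)n$ non-zero entries. Its norm is at most $\Delta+\Delta\sqrt{K/n}\le\beta\Delta$.

Since $\epsilon\le\gamma\beta\Delta$, Lemma 4 applies to $(x-\hat x)/(\beta\Delta)$. Thus Step B leaves an error of at most half the old value of $\Delta$.

The loop ends after $O(\log(2+\|y\|/\epsilon))$ rounds, with error less than $\epsilon/(\gamma\beta)$. Finally, divide $A$ by $\sqrt2$. ∎

### 2.4. Remarks on Recovery

The energy bound in Lemma 2 is linear in $t$. By (3), a drop of $t$ in $\log|f|$ between two large regions would cost energy of order $t^2n$. This comparison makes $c_\theta$ independent of $n$.

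The price of working on $X$ is its genus, which costs $O(n)=O(\eta K)$ extra measurements. The rows of $G$ control errors concentrated on very few entries, about which (7) says nothing. They are the only random part of the construction.

## 3. BLOCK SPARSE RECOVERY

Now let $K\le P\le Ke^{\Lambda D}$. Constants in this section depend only on $\eta$ and $\Lambda$.

If $D$ is at most a constant $D_0$, apply Theorem 1 with sparsity $KD$, length $PD$ and $R=e^{\Lambda D_0}$. We may therefore assume that $D$ is large. The ratio $P/K$ can now be unbounded, and we reduce it by hashing. The reduction combines expander sketches [17], the spreading of encoded blocks along a graph [18], and error correction by $\ell_1$ regression [19].

### 3.1. Sensing Matrix

Put $\zeta=\eta/8$ and $J=\lceil(1+\zeta)D\rceil\le(1+2\zeta)D$. Each of the following three random choices succeeds with probability at least $0.99$.

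**An encoder.** By (5), a uniformly random $E\in\mathbb R^{J\times D}$ with orthonormal columns satisfies

$$\|Ez\|_1\ge\kappa\sqrt J\,\|z\|\quad\text{for all }z, \tag{10}$$

with a constant $\kappa\in(0,1]$. Put $\xi=\kappa^2/16$.

**A correction matrix.** Let $W$ have $M_0=\lfloor\zeta KD\rfloor$ rows, $PD$ columns and independent $\mathcal N(0,1/M_0)$ entries. Put $k=\lfloor\alpha K\rfloor$ for a small constant $\alpha\le1/2$. If $k\ge1$, then

$$k\big(D+\log(eP/k)\big)\le\alpha KD\big(1+\Lambda+\log(e/\alpha)\big).$$

This is as small a fraction of $M_0$ as we wish. Gaussian singular value bounds and a union bound [20] then give $\|W_i\|=O(1)$ for all $i$. If $k\ge1$, they also give $\big|\|Wh\|^2-\|h\|^2\big|\le0.4\|h\|^2$ for all $2k$-block sparse $h$.

Under the latter condition, $\ell_2/\ell_1$ minimization recovers any $h$ from $Wh$ plus noise of norm at most $\epsilon$, with error

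$$O\Big(\epsilon+k^{-1/2}\min_{|\mathcal I|\le k}\sum_{i\notin\mathcal I}\|h_i\|\Big), \tag{11}$$

as shown in [21].

**Hash functions.** Put $\lambda=\alpha\xi/4$, and let $b$ be a large constant integer. For $j\le J$ and $i\le P$, choose $\pi_j(i)$ independently and uniformly in $\{1,\dots,bK\}$. Block $i$ *uses* the $J$ slots $(j,\pi_j(i))$. We require that

$$\text{every set $\mathcal I$ of at most $2K$ blocks uses at least }J|\mathcal I|-\lambda KJ\text{ distinct slots.} \tag{12}$$

For one set, the number of repeated slots is dominated by a binomial variable with parameters $2KJ$ and $2/b$. It exceeds $\lambda KJ$ with probability at most $(4e/(\lambda b))^{\lambda KJ}$. There are at most $(eP/K)^{2K}\le e^{2(1+\Lambda)KD}$ sets, so a large constant $b$ suffices.

Define the linear sketch $u=Ux$ by

$$u_{(j,t)}=\sum_{i:\ \pi_j(i)=t}(Ex_i)_j .$$

It has length $bKJ$ and at most $KJ$ non-zero entries. On each single block, $U$ is an isometry.

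Let $A_0$ be the matrix of Theorem 1 for sparsity $KJ$, ratio $R=b$ and accuracy $\zeta$. The sensing matrix consists of $A_0U$ stacked on $W$. Its blocks have bounded norm, and

$$M\le(2+\zeta)(1+2\zeta)KD+\zeta KD\le(2+\eta)KD .$$

### 3.2. Recovery Algorithm

Let $y=(y_1,y_2)$, and let $C_0$ be the noise gain for $A_0$. Put

$$\sigma=\frac{C_0\epsilon}{\sqrt{\lambda KJ}},\qquad r=\frac{4\sqrt J\,\sigma}{\kappa}=O(\epsilon/\sqrt K).$$

**Step 1.** Decode $y_1$ as in Section 2, obtaining $\hat u$.

**Step 2.** For each $i$, let $w_i\in\mathbb R^J$ consist of the entries of $\hat u$ in the slots of block $i$. Let $z_i$ minimize $\|Ez_i-w_i\|_1$.

**Step 3.** Replace $z_i$ by zero whenever $\|z_i\|\le r$.

**Step 4.** If $k=0$, return $z$. Otherwise return $z+h$, where $h$ minimizes $\sum_i\|h_i\|$ subject to $\|y_2-Wz-Wh\|\le\epsilon$.

### 3.3. Recovery Guarantees

**Theorem 2.** *Fix $\eta\in(0,1)$ and $\Lambda>0$. For all $D\ge1$ and $K\le P\le Ke^{\Lambda D}$, a randomized polynomial time construction gives, with probability at least $0.9$, a real matrix with $\|A_i\|\le1$ and*

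$$M\le(2+\eta)KD,$$

*and a decoder with noise gain $C(\eta,\Lambda)$. The decoder is deterministic and runs in time $\mathrm{poly}(PD)\log(2+\|y\|/\epsilon)$.*

*Proof.* By Theorem 1, $\|\hat u-u\|\le C_0\epsilon$. So at most $\lambda KJ$ slots have error larger than $\sigma$. Call a slot of block $i$ *spoiled* if its error exceeds $\sigma$, or if it is also used by a block of $\mathcal S\setminus\{i\}$. Call a block *exceptional* if more than $\xi J$ of its slots are spoiled.

Let $\mathcal I$ be any set of at most $K$ exceptional blocks, and consider the incidences between blocks of $\mathcal S\cup\mathcal I$ and their slots. By (12), at most $2\lambda KJ$ incidences occur at shared slots. At most $\lambda KJ$ further incidences occur at slots with large error. Hence $\xi J|\mathcal I|\le3\lambda KJ$, which gives $|\mathcal I|<\alpha K<K$. There are therefore at most $k$ exceptional blocks in total.

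Suppose that $i$ is not exceptional, and let $\mathcal J$ be its set of spoiled slots. Outside $\mathcal J$, the entries of $w_i-Ex_i$ have modulus at most $\sigma$. Put $g=E(z_i-x_i)$, with $z_i$ from Step 2. Optimality of $z_i$ and the triangle inequality give

$$\|g_{\mathcal J^c}\|_1-\|g_{\mathcal J}\|_1\le2J\sigma .$$

By (10), $\|g_{\mathcal J}\|_1\le\sqrt{\xi J}\,\|g\|\le\|g\|_1/4$. Thus $\|g\|_1\le4J\sigma$, and (10) gives $\|z_i-x_i\|\le r$.

After Step 3, every non-exceptional block outside $\mathcal S$ is zero. Every non-exceptional block in $\mathcal S$ has error at most $2r$. If $k=0$, the total error is at most $2r\sqrt K=O(\epsilon)$. If $k\ge1$, then $k\ge\alpha K/2$. In that case (11), applied to $x-z$, bounds the error by $O(\epsilon+rK/\sqrt k)=O(\epsilon)$.

Rescaling the matrix by a constant gives $\|A_i\|\le1$. ∎

**Corollary 1.** *In the MMV or GMMV model (1), suppose that each matrix is as in Theorem 2, with noise gain $C$. For every $L$ and every correlation among the signals, each $x^{(j)}$ is recovered within $C\epsilon$ by one call to its decoder. If $\max_j\|x_i^{(j)}\|>2C\epsilon$ for all $i\in\mathcal S$, then*

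$$\mathcal S=\{i:\max_j\|\hat x_i^{(j)}\|>C\epsilon\}.$$

### 3.4. Remarks on Recovery

The quantity $w_{\min}$ of [1] is the smallest value of $\|A_ix_i^{(j)}\|$ over the non-zero blocks. For our matrices, Corollary 1 identifies the pattern whenever $w_{\min}>2C\epsilon$. The admissible sparsity is $M/((2+\eta)D)$, whereas the incoherence condition allows only $O(\sqrt{M/D})$ when $PD\ge2M$. On the other hand, the condition of [1] can be checked for any given matrix, while our guarantee requires a designed one.

## 4. LIMITS ON RECOVERY

Standard dimension and packing arguments [20] show that Theorem 2 is sharp.

**Theorem 3.** *Suppose that $\|A_i\|\le1$ for all $i$, and that some decoder, of any running time, has noise gain $C$. Then*

$$M\ge\min(2K,P)\,D\qquad\text{and}\qquad M\log(1+2C)\ge\frac K2\log\frac P{4K}.$$

*The same bounds hold in the MMV model for every $L$, if every signal must be recovered within $C\epsilon$.*

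*Proof.* If the first bound fails, $A$ has a non-zero kernel vector supported on at most $2K$ blocks. It is a difference of two $K$-block sparse vectors with the same image. This contradicts (2) for small $\epsilon$.

For the second bound we may assume $P>4K$. There are at least $(P/4K)^{K/2}$ patterns of size $K$ whose pairwise intersections are smaller than $K/2$ [20, Lemma 10.12]. On each pattern, choose a signal with unit-norm blocks and $\|Ax\|\le\sqrt K$. Averaging over the signs of the blocks shows that this is possible.

These signals are more than $\sqrt K$ apart. Take $\epsilon=\sqrt K/(2C)$. By (2), the balls of radius $\epsilon$ around their images are disjoint. They lie in a ball of radius $\sqrt K+\epsilon$, so there are at most $(1+2C)^M$ of them.

For the MMV model, take all signals and all noise vectors to be identical. ∎

Thus constant noise gain with $M=O(KD)$ forces $\log(P/K)=O(D)$, which is the hypothesis of Theorem 2. We do not claim that the factor 2 is necessary for GMMV signals with exactly equal patterns, or for random signals.

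## 5. CONCLUSIONS

Whenever $O(KD)$ measurements allow recovery of all $K$-block sparse signals with constant noise gain, $(2+\eta)KD$ designed measurements allow it in polynomial time. This includes ordinary sparse vectors at every fixed sparsity ratio. With a common matrix and $2K\le P$, the factor 2 is optimal for any number of measurement vectors. The constants in our proofs are very large, and we make no claim about practical performance. The best noise gain attainable in polynomial time, as a function of $\eta$ and $\Lambda$, remains open.
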